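# Projecting Out the Factors: A Short Proof of the Convergence Rates for Factor Models with Many Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Li, Lu and Song estimate a latent factor model by a penalized reduced rank regression on many proxies, and give convergence rates for the loadings and the factors. We derive both rates from one projection identity and standard concentration. The factor theorem is proved under its original assumptions, with a sharper bound. The loading theorem, which allows $p=O(T^{1-\eta})$ proxies, is proved as stated for $\eta>1/2$. For $\eta\le 1/2$ we show that it is false as stated. We prove it for every $\eta$, with a sharper bound, under a tail condition that the original proof uses implicitly.

## 1. Introduction

A factor model explains the dependence among $N$ observed series by $K$ unobserved ones:
$$
y_t=Af_t+\epsilon_t,\qquad t=1,\dots,T. \tag{1}
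$$
In many applications one also observes a vector $x_t\in\mathbb R^p$ of proxies, related to the factors by
$$
f_t=B'x_t+u_t. \tag{2}
$$
Wan, Li, Lu and Song (2024), henceforth WLLS, estimate $A$ by a ridge-penalized reduced rank regression of $y_t$ on $x_t$. Their two main theorems bound the errors of the estimated loadings and factors. We refer throughout to the arXiv version of their paper.

Their proof treats $Au_t+\epsilon_t$ as the regression error and expands the loading error into seven terms. The factor theorem requires two more passes through these terms, and bounds on third-order sample moments.

Most of this work can be avoided. The term $Au_t$ lies in the column space of $A$, and smoothing over time keeps it there. Projecting the eigenvector equation onto the orthogonal complement of that space therefore leaves a single term. A crude bound on this term gives the factor theorem, and a finer bound gives the loading theorem.

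### 1.1 Related literature

The estimator extends that of Fan, Ke and Liao (2021) by using the reduced rank ridge regression of Mukherjee and Zhu (2011). We know of no proof of the WLLS theorems besides the original.

Our tools have clear precedents. Projecting an eigenvector equation is the starting point of the sin Θ theorems of Davis and Kahan (1970) and Wedin (1972). Cai and Zhang (2018) show the gain from bounding only one of the two singular subspaces. Bunea, She and Wegkamp (2011) analyze reduced rank regression through the projection of the noise onto the regressors. Closest in spirit are Bai and Ng (2020, 2023). They shorten the theory of ordinary principal components by choosing convenient rotations, and obtain the factor rate $N^{-1}+T^{-2}$ in that setting. We borrow these ideas but invoke none of these theorems.

### 1.2 Contributions

The main contribution is the short proof in Appendices B and C. It needs no perturbation theorem and no third-order sample moments. It also removes two of the five terms in the loading rate and four of the six terms in the factor rate.

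The second contribution is to settle the scope of the original statements. The loading theorem needs an extra hypothesis when $\eta\le1/2$. Also, the original assumptions force $K$ to be bounded, so we relax them to let $K$ grow. The term $T^{-2}$ in the factor rate then becomes $KT^{-2}$. Counterexamples show that both changes are needed.

Section 2 defines the estimator and derives the identity. Section 3 states the results, and Section 4 concludes. The counterexamples are in Appendix A, which the other appendices do not use.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$th largest singular value. For a random vector $a$,
$$
\|a\|_{\psi_2}=\sup_{\|v\|=1,\;k\ge1}k^{-1/2}(\mathbb E|v'a|^k)^{1/k},
$$
so that $\|\mathbb Eaa'\|\le2\|a\|_{\psi_2}^2$. Dimensions and distributions may depend on $T$, and limits are taken as $T\to\infty$. Orders of matrices refer to the operator norm.

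## 2. Methodology

As in WLLS, let $K<\min(N,T,p)$ and $A'A=(N/K)I$. Let $Y,X,F,U,E$ be the matrices with rows $y_t',x_t',f_t',u_t',\epsilon_t'$. For $\rho>0$, put
$$
P=X(X'X+\rho I)^{-1}X'.
$$
Let $\hat V$ hold orthonormal eigenvectors for the $K$ largest eigenvalues of $Y'PY$. The estimators are
$$
\hat A=\sqrt{N/K}\,\hat V,\qquad \hat f_t=(K/N)\hat A'y_t .
$$

The closed form in WLLS has $\rho=\lambda/N$, where $\lambda$ is the penalty. Exact minimization of their criterion $\|Y-XBA'\|_F^2+\lambda\|B\|_F^2$ gives $\rho=\lambda K/N$. Their choice $\lambda=O(N/\sqrt{T+N})$ gives $\rho=O(\sqrt T)$ in both cases, and our theorems need only this.

Normalize by
$$
V=\sqrt{K/N}\,A,\qquad M=\frac{Y}{\sqrt{NT}},\qquad G=\frac{F}{\sqrt{KT}},\qquad R=\frac{E}{\sqrt{NT}}.
$$
Then $V'V=I$ and $M=GV'+R$. The eigenvector equation is $\hat V\Lambda=M'PM\hat V$, with $\Lambda$ diagonal. Put $D=(I-VV')\hat V$. Since $(I-VV')M'=(I-VV')R'$, we obtain
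$$
\boxed{\;D\Lambda=(I-VV')\,R'PM\,\hat V.\;} \tag{3}
$$

Finally, take a polar decomposition $V'\hat V=HS$, with $H$ orthogonal and $S$ positive semidefinite. This $H$ is the rotation in both theorems.

## 3. Asymptotic Properties

### 3.1 Assumptions

Let $\Sigma=\mathbb Ex_tx_t'$ and $z_t=\Sigma^{-1/2}x_t$.

**Assumption 1 (Tails).** $\|B'x_t\|_{\psi_2}=O(\sqrt K)$, $\|x_t\|_{\psi_2}=O(\sqrt p)$ and $\|\epsilon_t\|_{\psi_2}=O(1)$.

**Assumption 2 (Signal and dimensions).**

1. For some constant $c_0>0$, $\sigma_{\min}(B'\Sigma B)\ge c_0K$ and $\sigma_{\min}(\Sigma)\ge c_0$.
2. $u_2:=\|u_t\|_{\psi_2}=O(\sqrt K)$.
3. $K=o(T)$, and $p=O(T^{1-\eta})$ for a fixed $\eta\in(0,1]$.

**Assumption 3 (Dependence).** The triples $(x_t,u_t,\epsilon_t)$ are i.i.d., $\mathbb Ex_t\epsilon_t'=0$, and
$$
u_3:=\max\Big(\frac{\|\mathbb Ex_tu_t'\|}{\|x_t\|_{\psi_2}},\ \|\mathbb EB'x_tu_t'\|\Big)=o(\sqrt K).
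$$

The assumptions of WLLS imply these. They also require that $\mathbb Eu_t\epsilon_t'=0$, that the eigenvalues of $\mathbb Ef_tf_t'/K$ be bounded away from zero and infinity, and that $\|B'x_t\|_{\psi_2}\le M_0$. The last requirement gives $c_0K\le 2M_0^2$, so $K$ is bounded under their assumptions.

For the loadings we also use the following.

**Condition 1.** At least one of these holds:

- (a) $\|z_t\|_{\psi_2}=O(1)$;
- (b) $\epsilon_t$ has mean zero and is independent of $(x_t,u_t)$;
- (c) $\eta>1/2$.

Case (a) covers all Gaussian proxies, however strongly correlated.

**Remark 1.** Case (a) is implicit in the original proof. In proving their Lemma 3(i), WLLS treat $\|x_t\|_{\psi_2}^2\|(X'X+\rho I)^{-1}\|$ as $O_p(1/T)$. If $v$ is a unit eigenvector for the least eigenvalue of $\Sigma$, Markov's inequality gives $v'(X'X+\rho I)v=O_p(T\sigma_{\min}(\Sigma))$. Their step therefore requires $\|x_t\|^2_{\psi_2}=O(\sigma_{\min}(\Sigma))$, which implies (a).

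### 3.2 Rates of convergence

In both theorems $\rho=O(\sqrt T)$, and each of $N$ and $K$ may be bounded or diverge.

**Theorem 1 (Loadings).** *Under Assumptions 1–3 and Condition 1,*
$$
\frac1N\|\hat A-AH\|_F^2=O_p\Big(\frac1T+\frac1{T^{2\eta}N^2}+\frac{u_2^2}{T}+\frac{u_2^4}{K^2T^{2\eta}}+\frac{u_3^2}{K}\Big). \tag{4}
$$
*In cases (a) and (b), the left side is in fact*
$$
O_p\Big(\frac1T+\frac{p^2}{N^2T^2}+\frac{p^2u_2^2}{NKT^2}\Big). \tag{5}
$$

Bound (4) is the conclusion of Theorem 1 of WLLS. It follows from (5), because $p^2/T^2=O(T^{-2\eta})$ and $2u_2^2/(NK)\le N^{-2}+u_2^4/K^2$.

**Theorem 2 (Factors).** *Under Assumptions 1–3 alone,*
$$
\frac1{KT}\sum_{t=1}^T\|\hat f_t-H^{-1}f_t\|^2=O_p\Big(\frac KN+\frac K{T^2}\Big). \tag{6}
$$

**Remark 2.** Theorem 2 of WLLS bounds the same loss by
$$
O_p\Big(\frac KN+\frac1{T^2}+\frac1{T^{2\eta}N^2}+\frac{u_2^2}{T}+\frac{u_2^4}{K^2T^{2\eta}}+\frac{u_3^2}{K}\Big). \tag{7}
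$$
Their assumptions bound $K$, so (6) proves their theorem with only the first two terms of (7). The same holds for diverging $K$ whenever $N=O(T^2)$.

### 3.3 Discussion of the rates

Condition 1 cannot be deleted, and conditional mean zero errors are not enough to replace it.

**Proposition 1 (Failure of the unrestricted loading theorem).** *Let $\lambda=O(N/\sqrt{T+N})$. There are models with $N=2$, $K=1$ and $u_t=0$ that satisfy all the assumptions of WLLS and behave as follows.*

1. *For each $\eta\le1/2$, there is one in which $\min_J N^{-1}\|\hat A-AJ\|_F^2\to\sin^2(\pi/8)$ in probability.*
2. *For each $\eta<1/2$, there is one with $\mathbb E(\epsilon_t\mid x_t)=0$ in which this minimum is $(1/4+o_p(1))T^{-2\eta}\log^2T$.*

In both models (4) would give $O_p(T^{-2\eta})$. The original loading theorem therefore holds as stated exactly when $\eta>1/2$.

Once $K$ may grow, the second term of (6) cannot be replaced by $T^{-2}$.

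**Proposition 2 (Diverging number of factors).** *There is a model satisfying Assumptions 1–3 and Condition 1, with $K\to\infty$, in which the rate in (7) is $O(T^{-2})$ but*
$$
\min_J\frac1{KT}\sum_{t=1}^T\|\hat f_t-Jf_t\|^2=\Big(\frac14+o_p(1)\Big)\frac K{T^2}.
$$

## 4. Discussion

Identity (3) shows where the proxies help. Bounding $R'PM$ through $\|R\|$ gives the loading rate $N^{-1}+T^{-1}$ of principal components, and this suffices for the factors. The faster loading rate comes from $P$, which keeps only the part of the noise lying in the span of the proxies. Condition 1 makes that part small. In Proposition 1 the span contains all of the noise.

We have not treated serial dependence, or the weak-factor and heavy-tailed extensions that WLLS discuss.

## Appendix A. Proofs of the Propositions

### A.1 Proof of Proposition 1

Let $q\to0$ with $qT\to\infty$, and put $m=\lceil4qT\rceil$. Take symmetric signs $f_t$ and $s_t$, variables $\xi_t\sim\mathrm{Bernoulli}(q)$, and vectors $g_t\sim\mathcal N(0,I_m)$, all independent. Set $A=(\sqrt2,0)'$. In both models the first proxy is $f_t$, so $B=(1,0,\dots,0)'$ and $u_t=0$. Here $\rho=O(T^{-1/2})$.

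With probability tending to one, $n=\sum_t\xi_t\le m/2$. A standard Gaussian $m\times n$ matrix has least singular value at least $\sqrt m-\sqrt n-r$ with probability at least $1-2e^{-r^2/2}$ (Vershynin, 2012, Corollary 5.35). So, with probability tending to one, the matrix with columns $\{g_t:\xi_t=1\}$ has least singular value at least $\sqrt m/4$. On that event there is a vector $\gamma$ with
$$
g_t'\gamma=s_t\ \text{ whenever }\xi_t=1,\qquad \|\gamma\|^2\le16n/m\le8 .
$$

In each model we use $\gamma$ to write $Y=X\Theta$ with $\rho\|\Theta\|^2=O(1)$. Since $0\preceq X'(I-P)X\preceq\rho I$, this gives
$$
Y'PY/T=Y'Y/T+O_p(T^{-1})=\mathbb Ey_ty_t'+O_p(T^{-1/2}). \tag{A.1}
$$
The minimum in the proposition is the squared sine of the angle between the leading eigenvector of this matrix and $(1,0)'$.

**Part 1.** Let $q=T^{-1/2}$ and
$$
x_t=\Big(f_t,\ \frac{s_t(q-\xi_t)}{\sqrt q},\ \frac{\xi_tg_t'}{\sqrt q}\Big)',\qquad \epsilon_t=s_t(1,1)'.
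$$
Then $p\asymp\sqrt T$, $\Sigma=\operatorname{diag}(1,1-q,I_m)$ and $\mathbb Ex_t\epsilon_t'=0$. Also $\|x_t\|_{\psi_2}=O(q^{-1/2})=O(\sqrt p)$, so all the assumptions hold.

We have $s_t=q^{-1/2}(0,1,\gamma')x_t$ for every $t$. Thus $Y=X\Theta$ with $\|\Theta\|^2=O(\sqrt T)$, and (A.1) applies. The leading eigenvector of
$$
\mathbb Ey_ty_t'=\begin{pmatrix}3&1\\1&1\end{pmatrix}
$$
makes the angle $\pi/8$ with $(1,0)'$.

**Part 2.** Let $q=T^{-\eta}$ and
$$
x_t=\big(f_t,\ \xi_tg_t'/\sqrt q\big)',\qquad \epsilon_t=\sqrt{\log T}\,\xi_ts_t(1,1)'.
$$
Then $p\asymp T^{1-\eta}$, $\Sigma=I$, $\mathbb E(\epsilon_t\mid x_t)=0$ and $\|x_t\|_{\psi_2}=O(q^{-1/2})=O(\sqrt p)$. Moreover,
$$
\|\epsilon_t\|_{\psi_2}^2=\sup_{k\ge1}\frac{2\log T}{k}\,T^{-2\eta/k}=O(1).
$$
Since $\xi_ts_t=\sqrt q\,(0,\gamma')x_t$, we have $Y=X\Theta$ with $\|\Theta\|=O(1)$. Now $\mathbb Ey_ty_t'$ is $\operatorname{diag}(2,0)$ with $q\log T$ added to each entry. By (A.1), the angle is $(1/2+o_p(1))\,q\log T$. ∎

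### A.2 Proof of Proposition 2

Take $K=\lceil T^{1/4}\rceil$, $p=K+1$ and $N=T^3$. Let $x_t\sim\mathcal N(0,I_p)$, $g_t\sim\mathcal N(0,I_N)$ and $\xi_t\sim\mathrm{Bernoulli}(1/2)$ be independent. Set $f_t=\sqrt K(x_{t1},\dots,x_{tK})'$, $u_t=0$ and $\epsilon_t=\xi_tg_t$. The hypotheses hold, and the rate in (7) is $O(T^{-2})$.

Let $\Delta=\operatorname{diag}(\xi_1,\dots,\xi_T)$ and $Q=I-G(G'G)^{-1}G'$. The minimum equals $\|QM\hat V\|_F^2$. Since $QM=QR$, the eigenvector equation gives
$$
TQM\hat V=Q\,(TRM')\,(PM\hat V\Lambda^{-1}).
$$
We have $\mathbb E\|TRR'-\Delta\|_F^2\le2T^2/N$ and $\mathbb E\|TRV\|_F^2\le T^2K/N$. Hence $TRM'=\Delta+o_p(1)$.

Theorem 2 and Lemmas 1–2 below give $M\hat V=GH+o_p(1)$, $G'G=I+o_p(1)$ and $PG=G+o_p(1)$. So $\Lambda=(M\hat V)'P(M\hat V)=I+o_p(1)$, and
$$
TQM\hat V=Q\Delta GH+o_p(1).
$$
Lemma 1 also gives $G'\Delta G=I/2+o_p(1)$. Therefore
$$
(Q\Delta G)'(Q\Delta G)=G'\Delta G-G'\Delta G(G'G)^{-1}G'\Delta G=I/4+o_p(1).
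$$
All $K$ singular values of $TQM\hat V$ thus converge uniformly to $1/2$ in probability. ∎

## Appendix B. Proofs of the Theorems in Section 3

### B.1 Technical results

The following lemmas are proved in Appendix C. Lemmas 2 and 3 use only Assumptions 1–3 and $\rho=O(\sqrt T)$.

**Lemma 1.** *(i) If $(a_t,b_t)$ are i.i.d. pairs of vectors of total dimension $d$, then*
$$
\Big\|\frac1T\sum_{t=1}^Ta_tb_t'-\mathbb Ea_tb_t'\Big\|=O_p\Big(\|a_t\|_{\psi_2}\|b_t\|_{\psi_2}\big(\sqrt{d/T}+d/T\big)\Big).
$$
*(ii) If the $\epsilon_t$ are i.i.d. and centered with $\|\epsilon_t\|_{\psi_2}=O(1)$, and $W$ is a $T\times r$ matrix independent of $E$, then $\|W'E\|=O_p(\|W\|\sqrt{N+r})$.*

Call a nonrandom $p\times K$ matrix $C$ *admissible* if $\|C'x_t\|_{\psi_2}=O(\sqrt K)$, and write $G_C=XC/\sqrt{KT}$. The matrix $B$ is admissible.

**Lemma 2.** *We have $\|R\|^2=O_p(N^{-1}+T^{-1})$ and $\|G\|+\|M\|=O_p(1)$. For admissible $C$,*
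$$
\|G_C\|=O_p(1),\qquad \|R'G_C\|=O_p(T^{-1/2}),\qquad \|(I-P)G_C\|=O(T^{-1/4}).
$$

**Lemma 3.** *We have $\|D\|=O_p(1)\,\|R'PM\|$ and $\|V'\hat V-H\|\le\|D\|^2\le1$.*

Since $\|P\|\le1$, Lemmas 2 and 3 give at once
$$
\|D\|^2=O_p(N^{-1}+T^{-1}). \tag{B.1}
$$

### B.2 Proof of Theorem 1

Write $\hat V-VH=D+V(V'\hat V-H)$. By Lemma 3,
$$
\frac1N\|\hat A-AH\|_F^2=\frac1K\|\hat V-VH\|_F^2\le\|\hat V-VH\|^2\le4\|D\|^2.
$$
When $N>T$, (B.1) finishes the proof. So assume $N\le T$.

Let $\Pi$ be the orthogonal projection onto the column space of $X$. Then $P=\Pi P=P\Pi$ and $\Pi G_C=G_C$. For any admissible $C$, it follows that
$$
R'PM=R'G_CV'+(\Pi R)'\big[P(G-G_C)-(I-P)G_C\big]V'+(\Pi R)'P(\Pi R).
$$
Put $\alpha=\|\Pi R\|$ and $\beta=\|\Pi(G-G_C)\|$. Lemmas 2 and 3, with $2\alpha T^{-1/4}\le\alpha^2+T^{-1/2}$, give
$$
\|D\|^2=O_p(1)\,\big(T^{-1}+\alpha^4+\alpha^2\beta^2\big). \tag{B.2}
$$
Let $Z=X\Sigma^{-1/2}$ and $\Gamma=\mathbb Ez_tu_t'$. On the event $\Omega=\{Z'Z/T\succeq I/2\}$ we have $\Pi=Z(Z'Z)^{-1}Z'$, and so
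$$
\alpha^2\le\frac2N\Big\|\frac{Z'E}{T}\Big\|^2,\qquad \beta^2\le\frac2K\Big\|\frac{Z'(F-XC)}{T}\Big\|^2. \tag{B.3}
$$

**Case (a).** Lemma 1(i) and $p=o(T)$ give $\Pr(\Omega)\to1$. Take the population least squares coefficient $C=B+\Sigma^{-1/2}\Gamma$. Its residual $r_t=f_t-C'x_t=u_t-\Gamma'z_t$ satisfies $\mathbb Ez_tr_t'=0$. By Cauchy–Schwarz, $\|\Gamma\|\le\sqrt2\,u_2$. Hence $\|r_t\|_{\psi_2}=O(u_2)$ and $C$ is admissible. Applying Lemma 1(i) in (B.3) gives
$$
\alpha^2=O_p\Big(\frac1T+\frac p{NT}\Big),\qquad \beta^2=O_p\Big(\frac{p\,u_2^2}{KT}\Big).
$$
Since $pu_2^2/(KT)=O(1)$, substitution in (B.2) proves (5).

By Remark 1, this already covers the setting of the original proof. The other two cases go beyond it.

**Case (b).** We have $\|R'PM\|\le\|R'PG\|+\alpha^2$. Lemma 1(ii) with $W=PG$ gives $\|R'PG\|=O_p(T^{-1/2})$. Next let $W$ be an orthonormal basis of the column space of $X$, padded with zeros to $p$ columns. This gives $\alpha^2=O_p((N+p)/(NT))$. Lemma 3 now yields (5), even without its last term.

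**Case (c).** Let $\xi=v'z_t$ for a unit vector $v$. Then $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=O(p^2)=O(T^2)$. For any sub-Gaussian scalar $\zeta$, Hölder's inequality with $k=\log T$ gives, uniformly in $v$ and $\zeta$,
$$
\mathbb E\xi^2\zeta^2\le(\mathbb E\xi^2)^{1-1/k}(\mathbb E\xi^4)^{1/(2k)}(\mathbb E|\zeta|^{4k})^{1/(2k)}=O(\|\zeta\|_{\psi_2}^2\log T). \tag{B.4}
$$

We use the following bound of Oliveira (2016; Theorem 3.1 in the arXiv version). Suppose the $z_t$ are i.i.d., $\mathbb Ez_tz_t'=I$, and $\mathbb E(v'z_t)^4\le h^2$ for all unit $v$, where $h>1$. Then, for an absolute constant $c$, with probability at least $1-\delta$,
$$
\sigma_{\min}(Z'Z/T)\ge1-ch\sqrt{(p+2\log(2/\delta))/T}.
$$
By (B.4) with $\zeta=\xi$, we may take $h^2=O(p\log T)$. Since $\eta>1/2$, we have $p^2\log^2T=o(T)$. Choosing $\delta=1/T$ shows that $\Pr(\Omega)\to1$.

Take $C=B$, so that $F-XC=U$. Summing the variances of the entries and using (B.4),
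$$
\mathbb E\Big\|\frac{Z'E}T\Big\|_F^2=O\Big(\frac{pN\log T}T\Big),\qquad
\mathbb E\Big\|\frac{Z'U}T-\Gamma\Big\|_F^2=O\Big(\frac{pKu_2^2\log T}T\Big).
$$
Also $\|\Gamma\|^2\le\|x_t\|_{\psi_2}^2u_3^2/c_0=O(pu_3^2)$. So (B.3) gives
$$
\alpha^4+\alpha^2\beta^2=\frac{p^2\log^2T}{T}\;O_p\Big(\frac1T+\frac{u_2^2}T+\frac{u_3^2}K\Big).
$$
The prefactor tends to zero, and (B.2) proves (4). ∎

### B.3 Proof of Theorem 2

Since $H^{-1}=H'$, the left side of (6) equals $\|M\hat V-GH\|_F^2$. We have
$$
M\hat V-GH=G(V'\hat V-H)+RD+RV(V'\hat V).
$$
By Lemmas 2–3 and (B.1), the first two terms have operator norm $O_p(N^{-1}+T^{-1})$. They have $K$ columns, so their squared Frobenius norms are $O_p(K/N^2+K/T^2)$. The third term has Frobenius norm at most $\|RV\|_F$, and
$$
\mathbb E\|RV\|_F^2=N^{-1}\,\mathbb E\|V'\epsilon_t\|^2=O(K/N).\qquad∎
$$

## Appendix C. Proofs of the Lemmas

### C.1 Proof of Lemma 1

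This is the standard net argument. The unit sphere of $\mathbb R^j$ has a $1/4$-net with at most $9^j$ points (Vershynin, 2012, Lemma 5.2). Any matrix $J$ satisfies $\|J\|\le2\max|v'Jw|$, where $v$ and $w$ range over such nets. Below, $c>0$ is a constant.

(i) Scale both sub-Gaussian norms to one. For unit $v,w$, Cauchy–Schwarz gives $(\mathbb E|v'a_tb_t'w|^k)^{1/k}\le2k$ for all $k\ge1$. Bernstein's inequality (Vershynin, 2012, Proposition 5.16) then gives
$$
\Pr\Big(\Big|\frac1T\sum_tv'(a_tb_t'-\mathbb Ea_tb_t')w\Big|>s\Big)\le2e^{-cT\min(s,s^2)}.
$$
Take $s=L(\sqrt{d/T}+d/T)$ with $L\ge1$. The union bound over the nets is at most $2(9e^{-cL})^d$, which tends to zero uniformly in $d$ as $L\to\infty$.

(ii) Condition on $W$. Hoeffding's inequality (Vershynin, 2012, Proposition 5.10), applied to $\sum_t(Wv)_t\,\epsilon_t'w$, gives $\Pr(|v'W'Ew|>s\|W\|\mid W)\le e^{1-cs^2}$. Take $s=L\sqrt{N+r}$ and use the union bound again. ∎

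### C.2 Proof of Lemma 2

Apply Lemma 1(i) with $a_t=b_t$ equal in turn to $\epsilon_t$, $f_t/\sqrt K$ and $C'x_t/\sqrt K$. Each has bounded sub-Gaussian norm. This gives the bounds on $R$, $G$ and $G_C$, and hence the bound on $M=GV'+R$.

If $N>T$, then $\|R'G_C\|\le\|R\|\|G_C\|=O_p(T^{-1/2})$. If $N\le T$, then Lemma 1(i) and $\mathbb E\epsilon_tx_t'=0$ give
$$
\|R'G_C\|=N^{-1/2}\,O_p\big(\sqrt{(N+K)/T}\big)=O_p(T^{-1/2}).
$$

The singular values of $(I-P)X$ are $\rho s/(s^2+\rho)\le\sqrt\rho$, where $s$ runs over those of $X$. Also $c_0\|C\|^2\le\|C'\Sigma C\|=O(K)$. Hence $\|(I-P)G_C\|=O(\sqrt{\rho/T})=O(T^{-1/4})$. ∎

### C.3 Proof of Lemma 3

By Lemma 2,
$$
G_B'PMV=G_B'G+G_B'RV-\big((I-P)G_B\big)'MV=G_B'G+o_p(1).
$$
By Lemma 1(i), $K=o(T)$ and $u_3/K\to0$, we have $G_B'G=B'\Sigma B/K+o_p(1)$. So, with probability tending to one,
$$
c_0/2\le\sigma_K(G_B'PMV)\le\|G_B\|\,\sigma_K(P^{1/2}M)=\|G_B\|\,\sigma_K(\Lambda)^{1/2}.
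$$
Thus $\|\Lambda^{-1}\|=O_p(1)$, and (3) gives the first claim.

For the second, note that $\|D\|\le1$ and $S^2=\hat V'VV'\hat V=I-D'D$. The eigenvalues of $S$ therefore lie in $[0,1]$, and
$$
\|V'\hat V-H\|=\|I-S\|\le\|I-S^2\|=\|D\|^2.\qquad∎
$$
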